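# No robust balanced regime at large in-degree in the mean field of identical, instantaneously coupled inhibitory QIF neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current fluctuations can sustain a slow gamma rhythm in sparse inhibitory networks of quadratic integrate-and-fire (QIF) neurons. It has been proposed that balance keeps this rhythm irregular, and its amplitude constant, however large the in-degree $K$. We prove that this fails in the Fokker–Planck mean field, for every positive drive and coupling. For equal in-degrees, instantaneous synapses and large $K$, every smooth positive solution does one of two things. Either its firing rate exceeds a prescribed bound during recurring stretches of duration of order $\sqrt K$, or the rate becomes constant up to $O(K^{-1/2})$. In the second case a voltage shift as small as a prescribed power of $1/K$ triggers such a stretch. In the same setting, every periodic oscillation has a number of spikes per neuron and per cycle bounded below independently of $K$. A frequency of order $K^{1/4}$ therefore forces a rate at least of that order. For any fixed synaptic time and Lorentzian heterogeneity we prove a weaker statement: a rate that stays between fixed positive bounds has variance $O(K^{-1/8})$. The proofs rest on a moving frame in which the voltage density obeys smoothness bounds that do not depend on the input.

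## I. Introduction

A central question about collective oscillations (COs) in neural circuits is how a coherent rhythm can coexist with slow and irregular firing of the single cells. Exact reductions describe globally coupled QIF neurons with a few macroscopic variables [1,2]. They leave out the current fluctuations that make the firing irregular in a sparse network.

The usual account of these fluctuations is the balanced state [3,4]. Each neuron has $K$ inhibitory synapses of strength $J_0/\sqrt K$ and receives a drive $I_0\sqrt K$. The two large currents cancel, the firing rate tends to $I_0/J_0$ as $K\to\infty$, and the fluctuations remain finite. Sparse inhibitory networks can also display COs in which few neurons fire in each cycle [5].

Di Volo and Torcini [6] observed COs in balanced QIF networks with instantaneous synapses, at a frequency growing as $K^{1/4}$. Bi, Segneri, di Volo and Torcini [7] identified these COs with slow gamma, and found that with a finite synaptic time they coexist with a fast, almost synchronous rhythm. They argued that balance preserves the irregular firing and makes the amplitude of the slow rhythm essentially independent of $K$. Their mean field contains no fluctuations, so it cannot test this claim.

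Fluctuations were later included through a self-consistent Fokker–Planck equation [8], cumulant expansions [8,9] and shot noise [10]. These studies locate the onset of COs and follow them numerically. Noise-induced bursts involving about half of the neurons were found in globally coupled networks [11]. The closest rigorous results we know of concern relaxation to equilibrium. They cover a Fokker–Planck equation with superlinear drift [12], and leaky neurons with constant noise and any strength of instantaneous inhibition [13]. None of these works determines whether the balanced limit of the QIF population contains an oscillating state.

Here we show that, in the Fokker–Planck theory with equal in-degrees and instantaneous synapses, it does not. In fact it contains no robust state of bounded rate at all, whether stationary, periodic or chaotic. The result holds for all smooth positive initial densities and requires no weak noise assumption or truncation. For the finite synaptic times and Lorentzian in-degrees of [7], we exclude oscillations that stay between fixed positive bounds.

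The mechanism is simple. The QIF flow makes the voltage distribution narrow when the rate $R$ is low. Relative to this width, the noise received per emitted spike is proportional to $R^{-2}$. We show that the energy of the oscillation grows in proportion to minus the covariance of $R^{-2}$ and $R$. This quantity is positive at every amplitude, so the growth cannot saturate at a bounded rate.

We use several known tools: Möbius changes of frame [14], the closed second-moment equations of a randomly forced oscillator [15], large-voltage expansions [16] and averaging [17]. Our hierarchy of tail coefficients is related to the pseudo-cumulants of [9]. The new steps are the input-independent smoothness bound, the energy identity and the estimates that make the argument global.

Section II presents the model and the results, and Sec. III introduces the moving frame. Section IV treats arbitrary solutions with instantaneous synapses, Sec. V periodic ones, and Sec. VI finite synaptic time and heterogeneity. Section VII discusses the results. Two technical proofs are given in Appendices A and B.

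## II. Methods

### A. The network model and its mean field

In the network of [7], with time in units of the membrane time constant, neuron $i$ obeys $\dot v_i=v_i^2+I_0\sqrt K-J_0y_i/\sqrt K$. Here $y_i$ is its incoming spike train, filtered with time constant $\tau_d$. The neuron fires at $v_i=+\infty$ and restarts from $-\infty$. The in-degrees are Lorentzian, with median $K$ and half-width $\Delta_0\sqrt K$. We fix $I_0,J_0>0$ and $\tau_d,\Delta_0\ge0$.

We measure voltages and rates in units of $I_0/J_0$, and time in the inverse unit. The balanced rate is then $1$. The mean-field equation for the voltage density $P$ and the synaptic field $Y$ is

$$
\begin{aligned}
&\partial_tP+\partial_v\big[(v^2+\Lambda(1-Y))P\big]=Y\,(D\,\partial_v^2-\gamma|\partial_v|)P,\\
&\tau\dot Y=R-Y,\qquad R=\lim_{v\to\infty}v^2P,
\end{aligned}\tag{1}
$$

where

$$
\Lambda=\frac{J_0^2\sqrt K}{I_0},\quad D=\frac{J_0^4}{2I_0^2},\quad \gamma=\frac{J_0^2\Delta_0}{I_0},\quad \tau=\frac{\tau_dI_0}{J_0}.
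$$

For $\tau=\gamma=0$ we have $Y=R$, and (1) is the Fokker–Planck equation of [8,10]. The operator $|\partial_v|$, with Fourier symbol $|k|$, comes from averaging over the Lorentzian by residues [8,11].

For nonzero $\gamma$ or $\tau$, Eq. (1) involves two further modelling choices. The noise intensity is evaluated at the median in-degree, and the noise is taken to be white with intensity proportional to $Y$. With $D=0$ and a Lorentzian $P$, one recovers the three-variable model of [7].

By a *solution* we mean a classical solution for $t\ge0$, with $Y>0$, such that $2\arctan v$ has a smooth, strictly positive probability density on the circle. All our results concern Eq. (1).

### B. Indicators

Let $n(t)=\int_0^tR$ be the number of spikes per neuron. We write $\Delta$ for the increment of a quantity over a time interval. A *window* is an interval of length one, and its *rate* is $\Delta n$. For $\tau=0$, a rate above $M$ means that the mean inhibition exceeds the drive $M$-fold.

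For a solution of period $T$, the number of spikes per neuron and per cycle is $\nu=\int_0^TR$. For $\tau=\gamma=0$, single-neuron statements refer to the process

$$dv=[v^2+\Lambda(1-R)]\,dt+\sqrt{2DR}\,dW.$$

We put $\varepsilon=\Lambda^{-1/2}$, which is proportional to $K^{-1/4}$. The positive constants $c,C,K_0$ and those in $O(\cdot)$ may depend on the fixed parameters and on the numbers $M,m$ below. Unless stated otherwise, they depend neither on $K$ nor on the solution.

### C. Statement of the results

**Theorem 1.** *Let $\tau=\gamma=0$, $M\ge2$ and $m\in\mathbb N$. For $K\ge K_0$, every solution has a time $t_0$ with the following property. If $a\ge t_0$ and the window $[a,a+1]$ has rate at most $M$, then one of two alternatives holds.*

*(a) Runaway. There is a later interval of length $c\sqrt K$ in which every window has rate above $M$. The firing there is almost periodic: for some $r>M$, a neuron firing at any time of this interval fires next after a time in $[(1-1/M)/r,\,(1+1/M)/r]$, with probability at least $1-1/M$.*

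*(b) Flat and fragile state. We have $|R(t)-1|\le CK^{-1/2}$ for all $t\ge a+1$. If at any such time all potentials are shifted by $\delta$, with $K^{-m}\le|\delta|\le1$, the new solution undergoes a runaway.*

Thus a solution that is not eventually flat has arbitrarily late intervals of length $c\sqrt K$ in which every window has rate above $M$.

**Theorem 2.** *Let $\tau=\gamma=0$ and $K\ge K_0$. Every periodic solution with non-constant $R$ has $\nu\ge c$. In other words, its mean firing rate is at least $c$ times its frequency.*

**Theorem 3.** *Fix any $\tau,\gamma\ge0$ and $M\ge2$. For $K\ge K_0$, every solution with $1/M\le R(t)\le M$ at all large times satisfies*

$$
\limsup_{T\to\infty}\frac1T\int_0^T(R-1)^2\,dt\le CK^{-1/8}.
$$

## III. Exact description in a moving frame

### A. Uniform smoothness

Given a solution, define a centre $V$ and a width $y>0$ by

$$
\dot V=V^2-y^2+\Lambda(1-Y),\qquad \dot y=2Vy+\frac{DY}{y}+\gamma Y,\tag{2}
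$$

with any initial condition. Define three clocks by

$$
\dot s=y,\qquad \dot\sigma=DY/y^2,\qquad \dot\chi=\gamma Y/y.
$$

The function $Q=(V^2+y^2+\Lambda)/(\Lambda y)$ obeys

$$
\dot Q=-2YV/y+(\dot\sigma+\dot\chi)(2y/\Lambda-Q).\tag{3}
$$

We have $2|V|/y\le\sqrt\Lambda\,Q$, and the last bracket is positive only if $y>\sqrt\Lambda$. Hence $Q$ cannot blow up while $Y$ is bounded, and the frame exists as long as the solution does.

The variable $\xi=(v-V)/y$ has drift $y(1+\xi^2)-(\dot\sigma+\dot\chi)\xi$. Its diffusion coefficient is $\dot\sigma$, and its coefficient of $-|\partial_\xi|$ is $\dot\chi$. The density $\rho$ of $\theta=2\arctan\xi$ therefore satisfies

$$
\partial_t\rho=\dot s\,\mathcal R\rho+\dot\sigma\,\mathcal O\rho+\dot\chi\,\mathcal C\rho,\qquad R=yj,\quad j:=2\rho(\pi,t).\tag{4}
$$

Here $\mathcal R=-2\partial_\theta$ and, with $h=1+\cos\theta$,

$$
\mathcal O\rho=\partial_\theta(\rho\sin\theta)+\partial_\theta\big(h\,\partial_\theta(h\rho)\big)
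=\partial_\theta\big(h^2\partial_\theta\rho-\rho\sin\theta\cos\theta\big).
$$

The operator $\mathcal C$ represents $\partial_\xi(\xi\,\cdot)-|\partial_\xi|$. It maps the Fourier coefficients $z_l=\int e^{il\theta}\rho\,d\theta$, $l\ge1$, to $-l(z_l+z_{l+1})$.

The input enters (4) only through the speeds of three fixed operators. These operators have a common Lyapunov function.

**Lemma 1.** *For each $k\ge2$ there is a Hilbert norm $\|\cdot\|_k$ on functions of zero mean, equivalent to the $H^k$ norm, such that*

$$
(f,\mathcal Rf)_k=0,\qquad (f,\mathcal Cf)_k\le0,\qquad (f,\mathcal Of)_k\le-c_k\|f\|_k^2 .
$$

The proof is in Appendix A. Let $\rho_0=1/2\pi$. Since $\mathcal R\rho_0=\mathcal C\rho_0=0$ and $\mathcal O\rho_0=-\rho_0\cos2\theta$, we obtain

$$
\frac{d}{dt}\|\rho-\rho_0\|_k\le\dot\sigma\,\big(C_k-c_k\|\rho-\rho_0\|_k\big).
$$

So $\rho$ is always bounded in $H^k$. If $\sigma\to\infty$, it enters the ball of radius $2C_k/c_k$ around $\rho_0$ and stays there. This radius is independent of all parameters. We call the solution *settled* once this has happened for the finitely many $k$ that we use.

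The same bound gives global existence when $\tau=\gamma=0$, which is needed for the shifted solutions of Theorem 1. For smooth data, the map from an input $Y$ to the output $R$ is a contraction on short time intervals, so a local solution exists. Along it $j$ is bounded and $|V|\le\Lambda Q$. By (3), $Q$ grows at most exponentially, and the solution continues forever.

For settled solutions, two formulas relate rotation to spikes. Multiplying (4) by $\theta$ and integrating over $(-\pi,\pi)$ gives

$$
\Delta s=\pi\Delta n+\tfrac12\Delta\!\int_{-\pi}^{\pi}\theta\rho\,d\theta+O(\Delta\sigma+\Delta\chi).\tag{5}
$$

For $\gamma=0$ we also have $\rho(\theta,t)=\rho(\theta-2\Delta s,t_1)+O(\Delta\sigma)$ on an interval $[t_1,t]$. Since $dn=j\,ds$, this yields

$$
\Delta n=\int_{\pi-2\Delta s}^{\pi}\rho(\theta,t_1)\,d\theta+O(\Delta s\,\Delta\sigma).\tag{6}
$$

### B. Lower bounds on the density

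Appendix B shows that $\mu=\min_\theta\rho$ always satisfies $\dot\mu\ge-\dot\sigma\mu$.

**Lemma 2.** *A solution becomes settled in either of these cases:*

*(i) $R$ eventually stays between two positive constants;*

*(ii) $\tau=\gamma=0$ and there are arbitrarily late windows of rate at most $M$.*

*Proof.* Suppose $\sigma$ is bounded. In this proof the constants may depend on the solution. Since $\rho$ is bounded, (5) holds. Also $\Delta\chi\le\gamma(\Delta\sigma\int Y/D)^{1/2}$. Hence $\Delta s\le C$ on all late windows in case (i), and on the given windows in case (ii).

In case (i) we have $Y\ge c$, so Jensen's inequality gives $\Delta\sigma\ge c/(\Delta s)^2$. In case (ii) we have $j\ge2\mu\ge c$, so $\Delta\sigma=D\int j/y\ge c/\Delta s$. Either way $\sigma$ is unbounded, a contradiction. ∎

**Lemma 3.** *Let a settled solution have $R,Y\in[1/M,M]$ on $[t_1,t_2]$. Then $j\ge c$ on $[t_1+2,t_2]$. If also $j(t_1)\ge1/M$, then $j\ge c$ on all of $[t_1,t_2]$.*

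The proof is in Appendix B.

### C. Equations for the rate

Let $\tau=\gamma=0$. Smoothness on the circle means that $P$ has an expansion $Rv^{-2}+2RUv^{-3}+\cdots$ at infinity, which may be differentiated term by term. This defines $U$. The density of $x=(v-U)/R$ then has an expansion $\sum_{i\ge2}b_ix^{-i}$ with $b_2=1$ and $b_3=0$.

The $b_i$ are unchanged by shifts and dilations of $v$. They are therefore polynomials in $1/\rho(\pi)$ and the derivatives of $\rho$ at $\pi$. In particular, *they are bounded whenever the solution is settled and $j\ge c$.*

Define $S$ by $\dot U=U^2+\Lambda(1-R)-SR^2$. The variable $x$ has drift $R(x^2+S)+(2U-\dot R/R)x$ and diffusion coefficient $D/R$. At order $x^{-2}$, its Fokker–Planck equation gives $\dot R=2RU$. Using $n$ as time, the higher orders give

$$
\frac{db_i}{dn}=(i-1)(b_{i+1}+Sb_{i-1})+(i-1)(i-2)\frac{D}{R^2}\,b_{i-2},\tag{7}
$$

with $b_1=0$. The case $i=3$ gives $S=-b_4$. The case $i=4$ gives

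$$
\frac{dS}{dn}=-3b_5-\frac{6D}{R^2}.\tag{8}
$$

For a Lorentzian density, $S=\pi^2$. Finally, direct differentiation shows that the energy

$$
E=\frac{U^2}{\Lambda R}+\frac1R+\ln R-1\ \ge 0
$$

satisfies

$$
\dot E=-S\dot R/\Lambda.\tag{9}
$$

A bound on $E$ confines $R$ between two positive constants.

## IV. Dynamics with instantaneous synapses

Throughout this section $\tau=\gamma=0$, the solution is settled and $K$ is large.

### A. From a bounded rate to a bounded energy

A bound on the rate of a window could a priori hide tall, narrow bursts. We show that such a window nevertheless contains a time of bounded energy. Call a time interval of length $15\varepsilon$ a *block*.

**Lemma 4.** *There are constants $y_0,Q_0$ with the following properties.*

*(i) If $Q\ge Q_0$ on a whole block, the block contains an interval with $\Delta n\ge1/2$, such that $y=y_0$ at its ends and $y>y_0$ inside.*

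*(ii) If $Q<Q_0$ somewhere in $[t-\ell,t]$, with $\ell\le15\varepsilon$, then*

$$
Q(t)\le C\Big(1+\Lambda\ell\int_{t-\ell}^tR\Big).\tag{10}
$$

*Proof.* (i) Choose $y_0\le1$ so that $y\le y_0$ implies $R=yj\le1/2$. While $y\le y_0$ we have $\dot V\ge V^2+\Lambda/4$. Since $V$ stays finite, such a stay lasts at most $2\pi\varepsilon$.

While $y\ge y_0$, put $Z=V+iy$, so that $\dot Z=Z^2+\Lambda(1-R)+iDj$. For $Q_0\ge2/y_0$ we have

$$
|Z|^2=\Lambda(yQ-1)\ge\Lambda yQ_0/2\ge\Lambda,\qquad |1-R|\le Cy.
$$

It follows that

$$
\frac{d}{dt}\Big(\!-\frac1Z\Big)=1+O(Q_0^{-1}),\qquad
\frac{d}{dt}\arg Z=y\,\big[1+O(Q_0^{-1}+\varepsilon)\big].
$$

Since $|1/Z|\le\varepsilon$, the first relation limits such a stay to $4\varepsilon$ when $Q_0$ is large. As $4+2\pi+4<15$, the block contains a complete excursion above $y_0$.

At the ends of this excursion $|V|\ge\sqrt\Lambda/2$. The sign of $\dot y=2Vy_0+Dj$ shows that $V>0$ at the entrance and $V<0$ at the exit. So $\arg Z$ increases by $\pi-O(\varepsilon)$, and the second relation gives $\Delta s=\pi+O(Q_0^{-1}+\varepsilon)$. During the excursion $\dot\sigma=Dj/y\le C$, so $\Delta\sigma=O(\varepsilon)$. By (6), $\Delta n\ge1/2$ for $Q_0$ and $K$ large.

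(ii) We have $j|V|\le j\sqrt{\Lambda yQ}\le C\sqrt{\Lambda RQ}$. Equation (3) therefore gives

$$\frac d{dt}\sqrt{1+Q}\le C\sqrt{\Lambda R}+C/\Lambda.$$

Integrate and apply the Cauchy–Schwarz inequality. ∎

**Lemma 5.** *A window of rate at most $M$ contains a time $t_1$ with $j(t_1)\ge c$ and $E(t_1)\le C$.*

*Proof.* Choose a subinterval of length $1/\lceil3M\rceil$ with $\Delta n\le1/3$. By Lemma 4(i), each of its blocks contains a time with $Q<Q_0$. After discarding the first block, (10) holds with $\ell=15\varepsilon$, and so $\int Q\le C$. Since $\dot\sigma=Dj/y\le CQ$, we get $\Delta\sigma\le C$. Then (5) gives $\Delta s\le C$.

Split the remaining interval into groups of three blocks. One group has

$$\Delta n+\Delta s+\Delta\sigma\le C\varepsilon.$$

On its last two blocks (10) gives $Q\le C$, hence $c\le y\le C\Lambda$. Since $\int y\le C\varepsilon$, the middle block contains a time $t_1$ with $y(t_1)\le C$.

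It remains to bound $j$ from below. By (2), the function $\psi=e^{\sigma/2}y^{-1/2}$ satisfies $\dot\psi=-V\psi$ and

$$\ddot\psi+\Lambda\psi=(\Lambda R+y^2)\psi.$$

Multiply by $\sin((t-t_1)/\varepsilon)$ and integrate over $[t_1,t_1+\pi\varepsilon]$. The left side becomes $[\psi(t_1)+\psi(t_1+\pi\varepsilon)]/\varepsilon$. Therefore

$$
c\le y(t_1)^{-1/2}\le C\varepsilon\int\big(\Lambda j\sqrt y+y^{3/2}\big)\,dt\le C\sup j+C\varepsilon,
$$

where we used $\int y\le C\varepsilon$ and $y\le C\Lambda$.

By (4), $j$ varies by $O(\Delta s+\Delta\sigma)=O(\varepsilon)$ on the group, so $j(t_1)\ge c$. At $t_1$ we now have $c\le R\le C$ and $V^2\le C\Lambda$. Expanding the density at $\theta=\pi$ gives $U=V-y\,\partial_\theta\rho(\pi)/\rho(\pi)=V+O(1)$. Hence $E(t_1)\le C$. ∎

### B. Amplification by the fluctuations

Put $z=\sqrt R$ and let primes on dynamical variables denote $d/dn$. Then $z'=U/z$, and the equations of Sec. III C become

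$$
\varepsilon^2(z''+Sz)=F(z),\qquad E=\varepsilon^2z'^2+W(z),
$$

where $F(z)=z^{-3}-z^{-1}$ and $W(z)=z^{-2}+2\ln z-1$. Note that $dW/dz=-2F$.

The fast motion is generated by the vector field $X=p\,\partial_q+F(q)\partial_p$ on $q>0$. It conserves $H=p^2+W(q)$, and all its orbits are closed curves around the nondegenerate centre $(1,0)$. Let $\Phi_t$ be its flow and $T_H$ its period, which is smooth up to $H=0$. For a smooth function $f$ set

$$
\bar f=\frac1{T_H}\int_0^{T_H}f\circ\Phi_t\,dt,\qquad
\tilde f=\frac1{T_H}\int_0^{T_H}t\,(f-\bar f)\circ\Phi_t\,dt .
$$

Both functions are smooth, and $X\tilde f=f-\bar f$. If $f$ vanishes to second order at the centre, so do $\bar f$ and $\tilde f$. We write $\operatorname{Cov}_H$ for the covariance under this orbit average.

**Lemma 6.** *Fix an integer $k\ge2$ and constants $E_1,j_1>0$. On any interval where $E\le E_1$ and $j\ge j_1$, there are variables*

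$$q=z+O(\varepsilon^2),\qquad p=\varepsilon z'+O(\varepsilon^3),$$

*whose corrections depend only on $\varepsilon$ and the $b_i$, and a function $L=H(q,p)\,[1+O(\varepsilon^2)]$, such that*

$$
L'=-6D\varepsilon^2\operatorname{Cov}_H(q^{-4},q^2)+O\big(\varepsilon^3H+\varepsilon^{2k+1}\sqrt H\big).\tag{11}
$$

*In particular $|\dot L|\le C\varepsilon^2$, and $\dot L\ge c\varepsilon^2L$ whenever $L\ge\varepsilon^{2k}$. The constants depend on $k,E_1,j_1$.*

*Proof. Step 1: removing the slow forcing.* By (7), a smooth function $f$ of finitely many $b_i$ has derivative $f'=f^0+z^{-4}f^1$, where $f^0,f^1$ are functions of the same kind. By (8), $S^1=-6D$.

We look for $\zeta=1+\sum_{l=1}^k\varepsilon^{2l}\zeta_l(b)$, with polynomial $\zeta_l$, such that

$$
\varepsilon^2(\mathcal D^2\zeta+S\zeta)=F(\zeta)+O(\varepsilon^{2k+2}),\qquad \mathcal Df:=f^0+\zeta^{-4}f^1 .
$$

The slope of $F$ at $1$ is $-2$, so the equation at order $\varepsilon^{2l}$ determines $\zeta_l$ from the preceding coefficients. In particular $\zeta_1=-S/2$, and $\zeta^1=3D\varepsilon^2+O(\varepsilon^4)$.

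Set $q=z-\zeta+1$ and $p=\varepsilon(z'-\mathcal D\zeta)$. Then

$$
\begin{aligned}
\varepsilon q'&=p-\varepsilon(z^{-4}-\zeta^{-4})\zeta^1,\\
\varepsilon p'&=F(z)-F(\zeta)-\varepsilon^2S(z-\zeta)-\varepsilon^2(z^{-4}-\zeta^{-4})(\mathcal D\zeta)^1+O(\varepsilon^{2k+2}).
\end{aligned}
$$

Let $G(q)=F(q)+q^2-1$, which vanishes to second order at $q=1$. Expanding in $\zeta-1$, and using that $|q-1|+|p|$ is comparable to $\sqrt H$, we find

$$
\begin{aligned}
\varepsilon q'&=p-3D\varepsilon^3(q^{-4}-1)+O(\varepsilon^5\sqrt H),\\
\varepsilon p'&=F(q)-\tfrac12\varepsilon^2S\,\partial_qG+O(\varepsilon^4\sqrt H+\varepsilon^{2k+2}).
\end{aligned}\tag{12}
$$

*Step 2: averaging.* Write $\approx$ for equality up to $O(\varepsilon^4H+\varepsilon^{2k+2}\sqrt H)$. By (12),

$$
\varepsilon H'\approx-\varepsilon^2S\,XG+6D\varepsilon^3F(q)(q^{-4}-1).
$$

For any smooth $f(q,p)$ vanishing to second order at the centre, (12) also gives $\varepsilon^3f'\approx\varepsilon^2Xf$. Apply this to $\varphi=G-\bar G$ and use (8):

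$$
\varepsilon(H+\varepsilon^2S\varphi)'\approx\varepsilon^3(g-3b_5\varphi),\qquad
g=6D\big[F(q)(q^{-4}-1)-q^{-4}\varphi\big].
$$

Both $\varphi$ and $g$ vanish to second order at the centre, $\bar\varphi=0$, and $b_5'$ is bounded. Hence

$$
L=H+\varepsilon^2S\varphi+\varepsilon^3(3b_5\tilde\varphi-\tilde g)
$$

satisfies $\varepsilon L'\approx\varepsilon^3\bar g$. Since $F=Xp$, we have $\bar F=0$, and so

$$
\bar g=6D\operatorname{Cov}_H(q^{-4},F-G)=-6D\operatorname{Cov}_H(q^{-4},q^2).
$$

This proves (11).

*Step 3: the sign.* The function $q^{-4}$ decreases while $q^2$ increases. For bounded $H$ this gives $\bar g\ge c\operatorname{Var}_H(q)\ge cH$. If $L\ge\varepsilon^{2k}$, the error in (11) is $O(\varepsilon^3L)$. Finally, $\dot L=RL'$ with $c\le R\le C$. ∎

### C. Proof of Theorem 1

We first show that

$$
\overline{q^{-4}}\to0\quad\text{as }H\to\infty.\tag{13}
$$

On an orbit $|p|\le\sqrt H$, $q^{-2}\le2H+2$ and $\max q\ge e^{H/2}$. Thus $T_H\ge2(e^{H/2}-1)/\sqrt H$. In the region $q\le1/2$ we have $F\ge6$, so the orbit spends a time at most $\sqrt H/3$ there. For fixed $A$ and large $H$, it spends a time at most $2A$ in $1/2\le q\le A$. Hence $\limsup\overline{q^{-4}}\le A^{-4}$ for every $A$, which is (13).

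*The alternative.* If all late windows have rate above $M$, there is nothing to prove. Otherwise Lemma 2 provides a time $t_0$ after which the solution is settled. Given the window $[a,a+1]$, take $t_1$ from Lemma 5.

Fix a constant $E_1$ exceeding the energy bound of that lemma by at least $1$. Let $\omega$ be the value of $\overline{q^{-4}}$ at $H=E_1$. By (13), we may make $\omega$ as small as we wish in terms of $M$ and $D$. Let $t_2\le\infty$ be the first time after $t_1$ at which $E=E_1$. Lemma 3 gives $j\ge c$ on $[t_1,t_2)$, so Lemma 6 applies there. We take $k=4m+2$.

*Case $t_2<\infty$.* We have $E=L+O(\varepsilon^2)$ and $|\dot L|\le C\varepsilon^2$. Thus $t_2-t_1\ge c\Lambda$. By decreasing $c$, we can keep $H$ as close to $E_1$ as we wish on $[t_2-c\Lambda,t_2]$.

For any smooth $f(q,p)$, (12) gives $f-\bar f=\varepsilon\tilde f'+O(\varepsilon^2)$. Hence $\int f\,dn=\int\bar f\,dn+O(\varepsilon)$ when $\Delta n\le2$. Apply this to

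$$dt=z^{-2}dn,\qquad d\sigma=Dj^2z^{-4}dn.$$

Let $r=1/\overline{q^{-2}}$ at $H=E_1$, so that $r\ge\omega^{-1/2}$. For $K$ large, every subinterval with $\Delta n\le2$ satisfies

$$
|r\Delta t-\Delta n|\le\omega,\qquad \Delta\sigma\le C_*\omega.\tag{14}
$$

Here and below $C_*$ depends only on $D$. For small $\omega$, every window in $[t_2-c\Lambda,t_2]$ therefore has rate above $M$.

Now consider a neuron firing at a time in $[t_2-c\Lambda,t_2-1]$. Its phase starts at $-\pi$ and obeys

$$d\theta=2\,ds+(h\,\partial_\theta h-\sin\theta)\,d\sigma+\sqrt2\,h\,dW_\sigma.$$

By (14) and Doob's inequality, with probability at least $1-C_*\sqrt\omega$ we have $|\theta+\pi-2\Delta s|\le\omega^{1/4}$ as long as $\Delta n\le2$. By (6), $\Delta s$ passes $\pi+\omega^{1/4}$ before $\Delta n$ reaches $2$. On this event the next spike occurs when $|\Delta s-\pi|\le\omega^{1/4}$. Equation (6) then gives $|\Delta n-1|\le C_*\omega^{1/4}$. With (14), this proves (a).

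*Case $t_2=\infty$.* We must have $L<\varepsilon^{2k}$ for all $t\ge t_1$, since otherwise $L$ would grow exponentially forever. Thus $z=\zeta+O(\varepsilon^k)$ and $R=1+O(\varepsilon^2)$, as claimed.

A shift by $\delta$ adds $\delta$ to $U$, and we add it to $V$ as well. It leaves $\rho$, $R$ and the $b_i$ unchanged, so the new solution is settled and starts with $j\ge c$ and $E=O(\varepsilon^2)$. The shift changes $p$ by $\varepsilon\delta/z$, whose modulus is at least $c\varepsilon^{k-1}$. Before the shift $|p|\le C\varepsilon^k$, so afterwards $L\ge\varepsilon^{2k}$. By Lemmas 3 and 6, $L$ grows exponentially until $E=E_1$, and the previous case applies. ∎

## V. Periodic collective oscillations

We now prove Theorem 2. The argument is uniform in the amplitude, which may be arbitrarily small or may grow with $K$. We assume that $\nu$ is below a small constant and show that $R$ is constant. All increments are taken over one period.

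### A. A periodic frame

By (2), the matrix

$$
\Sigma=\frac{e^\sigma}{y}\begin{pmatrix}1&-V\\-V&V^2+y^2\end{pmatrix}
$$

solves a linear system. With $A=\Lambda(1-R)$, it reads

$$
\dot\Sigma_{11}=2\Sigma_{12},\quad \dot\Sigma_{12}=\Sigma_{22}-A\Sigma_{11},\quad \dot\Sigma_{22}=-2A\Sigma_{12}+2DR\,\Sigma_{11}.
$$

These are the second-moment equations of an oscillator with random frequency [15]. Conversely, every positive definite solution defines a frame.

The system preserves the cone of positive semidefinite matrices. By Brouwer's theorem, its period map has an eigenvector in this cone. The eigenvector is positive definite, because $\frac d{dt}\det\Sigma=2DR\,\Sigma_{11}^2$ and $\Sigma_{11}$ cannot vanish identically. We may therefore choose $V$ and $y$ periodic. Then $\rho$ is periodic and $\sigma\to\infty$, so the solution is settled at all times.

We claim that $T\le2\nu$. Otherwise every window has rate at most $(1/T+1)\nu\le1$. Theorem 1 with $M=2$ then gives $R=1+O(\varepsilon^2)$, contradicting $\nu/T<1/2$.

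An excursion as in Lemma 4(i) is no longer than $T$, so it would imply $\nu\ge1/2$. Hence every block contains a time with $Q<Q_0$. By periodicity, (10) holds at all times with $\ell=\min(T,15\varepsilon)$. Integrating it over a period gives

$$\Delta\sigma\le C\int_0^TQ\le C(T+\Lambda\ell^2\nu)\le C\nu.$$

By (5), $\Delta s\le C\nu$. Conversely, $\nu=\int j\,ds\le C\Delta s$. The mean of $j$ with respect to $s$ is $\nu/\Delta s\ge c$, and $j$ varies by $O(\nu)$. Thus

$$
j\ge c,\qquad \kappa_0:=\Delta\sigma/\Delta s\le C .
$$

### B. The shape hardly oscillates

Let $\kappa=d\sigma/ds=j^3B$, where $B=D/R^2$. Let $\vartheta$ be the mean of $|\kappa-\kappa_0|$ with respect to $s$. We show that, over a period,

$$
\operatorname{osc}j+\operatorname{osc}b_5\le C\nu\vartheta,\tag{15}
$$

where osc denotes the maximum minus the minimum. The estimates below hold in each fixed Sobolev norm.

By Lemma 1, the operator $\mathcal R+\kappa_0\mathcal O$ has a stationary density $\rho_*$ obeying the settled bounds. Since $2\partial_\theta\rho_*=\kappa_0\mathcal O\rho_*$, we have $\rho_*-\rho_0=O(\kappa_0)$.

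Let $u$ be the periodic second-harmonic solution of

$$\partial_su=\mathcal Ru+(\kappa-\kappa_0)\,\mathcal O\rho_0 .$$

Its size is at most $C\vartheta\Delta s/|1-e^{4i\Delta s}|\le C\vartheta$. The periodic remainder $f=\rho-\rho_*-u$ satisfies

$$
\partial_sf=(\mathcal R+\kappa\mathcal O)f+\kappa\,\mathcal Ou+(\kappa-\kappa_0)\,\mathcal O(\rho_*-\rho_0).
$$

Over a period, the norms of the last two terms have integral $O(\vartheta\Delta\sigma)$. Lemma 1 then gives

$$(1-e^{-c_k\Delta\sigma})\|f\|_k\le C\vartheta\Delta\sigma.$$

Hence $\rho-\rho_*=O(\vartheta)$. Finally,

$$\partial_s\rho=(\mathcal R+\kappa\mathcal O)(\rho-\rho_*)+(\kappa-\kappa_0)\mathcal O\rho_* .$$

So $\rho$ varies by $O(\nu\vartheta)$ over a period. Since $j\ge c$, this proves (15).

### C. The energy balance

Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to the uniform measure in $n$ over a period. Because $c\le j\le C$, this measure is comparable to the uniform measure in $s$. Let $R_*$ be a median of $R$, put $B_*=D/R_*^2$, and define

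$$\alpha=\langle|R-R_*|\rangle,\qquad \beta=\langle|B-B_*|\rangle .$$

We have $B_*\le2\langle B\rangle\le C\kappa_0\le C$. Comparing $\kappa$ with the constant $j(0)^3B_*$ gives $\vartheta\le C\beta+C\operatorname{osc}j$. By (15), $\vartheta\le C\beta$ when $\nu$ is small.

Integrating (9) over a period gives $\oint S\,dR=0$, hence $\oint R\,dS=0$. Since also $\oint dS=0$, Eq. (8) yields the exact identity

$$
-2\operatorname{Cov}(R,B)=\operatorname{Cov}(R,b_5).\tag{16}
$$

The right side is at most $\alpha\operatorname{osc}b_5\le C\nu\alpha\beta$.

For the left side, rearrange $R$ increasingly on $(0,1)$. Then $-B$ is increasing too. By Chebyshev's integral inequality, their covariance on each half of $(0,1)$ is nonnegative. Their means on the two halves differ by $2\alpha$ and $2\beta$, respectively. The law of total covariance gives $-\operatorname{Cov}(R,B)\ge\alpha\beta$.

We conclude that $2\alpha\beta\le C\nu\alpha\beta$. For small $\nu$ this forces $\alpha\beta=0$, so $R$ is constant. ∎

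## VI. Finite synaptic time and structural heterogeneity

We prove Theorem 3. For $\tau=\gamma=0$ it follows from Theorem 1, since a runaway is excluded by hypothesis.

In the other cases, $Y$ eventually lies in $[1/2M,2M]$. By Lemmas 2 and 3, the solution becomes settled with $j\ge c$. Hence $y$, $1/y$, $\dot\sigma$ and $\dot\chi$ are bounded.

Put $U=V-y\,\partial_\theta\rho(\pi)/\rho(\pi)$. We have $(\mathcal O\rho)(\pi)=-\rho(\pi)$ and $(\mathcal C\rho)(\pi)=\rho_0-\rho(\pi)$. Moreover, $\partial_\theta\rho(\pi)/\rho(\pi)$ and its time derivative are bounded. Equations (2) and (4) therefore give

$$
\dot R=2RU+\gamma Y/\pi,\qquad \dot U=U^2+\Lambda(1-Y)+O(1).\tag{17}
$$

When $|U|\ge C\sqrt\Lambda$ we have $\dot U\ge U^2/2$. As $U$ does not blow up, it eventually satisfies $|U|\le C\sqrt\Lambda$. The energy

$$E=\frac{U^2/\Lambda+1-Y}{R}+\ln Y$$

is thus bounded, and by (17),

$$
\dot E=\dot Y\Big(\frac1Y-\frac1R\Big)-\frac{\gamma Y}{\pi R^2}\Big(\frac{U^2}\Lambda+1-Y\Big)+O(\varepsilon).\tag{18}
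$$

In this section $\langle\cdot\rangle$ denotes the time average along any sequence $T\to\infty$ for which the averages below converge. Derivatives of bounded functions have zero average. Applied to $U$, this gives

$$
\langle U^2\rangle/\Lambda=\langle Y-1\rangle+O(\varepsilon^2).\tag{19}
$$

*Case $\tau>0$.* Here $\dot Y=O(1)$, and (17) gives

$$
\frac d{dt}\frac{U(1-Y)}{\sqrt R}=\Lambda\frac{(1-Y)^2}{\sqrt R}+O(\sqrt\Lambda).
$$

So $\langle(1-Y)^2\rangle=O(\varepsilon)$, and by (19), $\langle U^2\rangle/\Lambda=O(\sqrt\varepsilon)$. The first term of (18) equals $(R-Y)^2/(\tau RY)$. Averaging (18) gives $\langle(R-Y)^2\rangle=O(\sqrt\varepsilon)$. Hence $\langle(R-1)^2\rangle=O(\sqrt\varepsilon)=O(K^{-1/8})$.

*Case $\tau=0$, $\gamma>0$.* Averaging (18) and the derivative of $U/R$ gives, respectively,

$$
\Big\langle\frac{1-R}R+\frac{U^2}{\Lambda R}\Big\rangle=O(\varepsilon),\qquad
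\Big\langle\frac{1-R}R-\frac{U^2}{\Lambda R}\Big\rangle=O(\varepsilon).
$$

Thus $\langle(1-R)/R\rangle$ and $\langle U^2\rangle/\Lambda$ are both $O(\varepsilon)$. By (19), so is $\langle R-1\rangle$. The identity $(R-1)^2/R=(R-1)+(1-R)/R$ completes the proof. ∎

## VII. Conclusions

In the Fokker–Planck theory of identical inhibitory QIF neurons with instantaneous synapses, no solution of bounded rate keeps oscillating at finite amplitude when $K$ is large. The fluctuations amplify the rhythm until inhibition exceeds the drive many times over and the neurons fire almost periodically. The only solutions that remain balanced are flat up to $O(K^{-1/2})$, and a common voltage shift far smaller than one postsynaptic potential destroys them. This contrasts with leaky neurons under constant noise, where instantaneous inhibition of any strength leads to equilibrium [13].

The results make predictions that can be tested in simulations. By Theorem 2, the ratio of the collective frequency to the mean firing rate is bounded above uniformly in $K$. This complements the numerical observation in [10] that the ratio is at least $2$. The frequency scaling $K^{1/4}$ of [6] is therefore incompatible with a finite limiting rate. Equation (11) also shows that small oscillations grow in amplitude at the rate $3J_0/\sqrt K$ per membrane time, to leading order.

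The proofs hold for every fixed $D>0$. They therefore also cover the renewal approximation of [8] with a constant Fano factor.

The results have several limits:

- They concern the diffusion approximation (1). We prove nothing about shot noise or about a finite network with quenched connections.
- The threshold $K_0$ is not explicit. The theorems are compatible with the slow gamma rhythm seen at $K=1000$ in [7], and they exclude its continuation to large $K$ at fixed amplitude.
- Theorem 1 does not identify the state reached after a runaway, nor exclude a later temporary return to low rates.
- For nonzero $\tau_d$ or $\Delta_0$ we have proved only Theorem 3. It allows a stable asynchronous state, and also rhythms whose peaks diverge or whose troughs vanish as $K$ grows, as one expects for fast gamma.

## Appendix A: A common Lyapunov norm

We prove Lemma 1. For a real function $f$ of zero mean, with Fourier coefficients $z_l$, let $|f|_a^2=\sum_{l\ge1}l^{2a}|z_l|^2$. We take

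$$\|f\|_k^2=|f|_k^2+A_k|f|_{-1/2}^2$$

with $A_k$ large. Rotations preserve both terms, which proves the claim for $\mathcal R$.

For $\mathcal C$, the weights $w_l=l^{2a+1}$ are nondecreasing when $a\ge-1/2$. Hence

$$(f,\mathcal Cf)_a=-\sum_lw_l\big(|z_l|^2+\operatorname{Re}\bar z_lz_{l+1}\big)\le0.$$

For $\mathcal O$, we start with the weak norm. If $u$ is a real combination of $1$, $\cos\theta$ and $\sin\theta$, the map $f\mapsto\partial_\theta(uf)$ acts on $(z_l)$ as $-il$ times a Hermitian tridiagonal matrix. It is therefore skew for $|\cdot|_{-1/2}$. This is the classical Möbius invariance of that norm [18]. The first expression for $\mathcal O$ now gives

$$
(f,\mathcal Of)_{-1/2}=-|\partial_\theta(hf)|^2_{-1/2}.\tag{A1}
$$

For the strong norm, let $g=\partial_\theta^kf$. The second expression for $\mathcal O$ and integration by parts give

$$
\int g\,\partial_\theta^k\mathcal Of=-\int h^2(\partial_\theta g)^2+\int w\,g^2+O\big(\|g\|_{L^2}\|f\|_{H^{k-1}}\big),
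$$

where

$$w=\tfrac12k^2\,\partial_\theta^2(h^2)-(k+\tfrac12)\cos2\theta.$$

At $\theta=\pi$, the only zero of $h$, we have $w=-(k+\frac12)$. Thus $w\le-\frac12+Ch^2$ everywhere. Another integration by parts gives

$$\int h^2g^2\le C\|f\|_{H^{k-1}}\big(\|h\,\partial_\theta g\|_{L^2}+\|g\|_{L^2}\big).$$

Combining these estimates with Young's inequality,

$$
\int g\,\partial_\theta^k\mathcal Of\le-\tfrac14\|g\|_{L^2}^2+C\|f\|_{H^{k-1}}^2.\tag{A2}
$$

The seminorm $|\partial_\theta(hf)|_{-1/2}$ is continuous on $H^{k-1}$. It vanishes only for $f=0$, because a constant $hf$ must vanish at $\pi$. Since $H^k$ embeds compactly in $H^{k-1}$, for every $\eta>0$ we have

$$
\|f\|_{H^{k-1}}^2\le\eta\|g\|_{L^2}^2+C_\eta|\partial_\theta(hf)|_{-1/2}^2 .
$$

Insert this in (A2) with $\eta$ small, and add a large multiple of (A1). The result is at most $-c|f|_k^2$, and $|f|_k$ is equivalent to $\|f\|_k$. ∎

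## Appendix B: Positivity of the density

Let $\theta_0$ be a minimum point of $\rho$, with value $\mu$. There $\mathcal R\rho=0$ and $\mathcal O\rho\ge-\mu$. The operator $\mathcal C$ annihilates constants, and $-|\partial_\xi|$ has kernel $1/[\pi(\xi-\xi_0)^2]$. Changing variables gives

$$
(\mathcal C\rho)(\theta_0)=\frac1{2\pi}\int(\rho(\theta)-\mu)\,\frac{\cos^2(\theta/2)}{\sin^2((\theta-\theta_0)/2)}\,d\theta\ \ge0.
$$

For $\theta_0=\pi$ this is the formula $(\mathcal C\rho)(\pi)=\rho_0-\rho(\pi)$, which follows from the Fourier description. Hence $\dot\mu\ge-\dot\sigma\mu$ almost everywhere.

For a settled solution $\rho$ is bounded above, so $\int\rho\cos^2(\theta/2)\ge c$. In that case

$$
\dot\mu\ge-\dot\sigma\mu+\dot\chi\,(c-\mu/2).\tag{B1}
$$

*Proof of Lemma 3.* We have $y=R/j\ge c$, so $\dot\sigma,\dot\chi\le C$. In particular $\dot\mu\ge-C\mu$. By (5), $\Delta s\le C$ on each window. Each window therefore contains a time with $y\le C$, that is, with $j\ge c$.

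It suffices to show that any time with $j\ge c$ is followed by a fixed delay, at most $1$, during which $j\ge c/2$ and at the end of which $\mu\ge c'$. The inequality $\dot\mu\ge-C\mu$ then covers all remaining times.

By (4), $|dj/dt|\le C(1+1/j)$. So $j\ge c/2$ for a fixed time, during which $y$ and $\dot\sigma$ lie between positive constants. If $\gamma>0$, the same holds for $\dot\chi$, and (B1) gives $\mu\ge c'$.

If $\gamma=0$, use $s$ as time on a final interval of fixed length, written $[0,\ell]$. There $\kappa=d\sigma/ds$ lies in $[1/A,A]$ for some constant $A$, and

$$
\partial_s\rho=\kappa h^2\partial_\theta^2\rho-b\,\partial_\theta\rho-\kappa\cos(2\theta)\,\rho,\qquad b=2+O(|\theta-\pi|).
$$

Choose $\eta\le\ell/8$ so small that the arc $\mathcal A=\{|\theta-\pi|\le\eta\}$ has mass at most $1/2$, and that $b\ge1$ on it. At $s=\ell/4$, some point outside $\mathcal A$ has $\rho\ge1/4\pi$.

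We use the parabolic Harnack inequality [19]. For a nonnegative solution of a uniformly parabolic equation with bounded coefficients, it bounds the supremum over a compact interior interval at one positive time by a constant times the infimum over that interval in a later compact time range. Our equation is uniformly parabolic on $|\theta-\pi|>\eta/2$. Hence $\rho\ge c_1$ on $|\theta-\pi|\ge\eta$ for $s\in[\ell/2,\ell]$.

On $\mathcal A\times[\ell/2,\ell]$, the function $e^{As}\rho$ is a supersolution of $\partial_s-\kappa h^2\partial_\theta^2+b\,\partial_\theta$. Since $b\ge1$, the function

$$
\phi=\frac{2c_1}\ell\Big(s-\frac\ell2-(\theta-\pi+\eta)\Big)
$$

is a subsolution. It is nonpositive at $s=\ell/2$ and at most $c_1$ at the ends of the arc. The weak maximum principle gives $e^{A\ell}\rho\ge\phi\ge c_1/2$ on $\mathcal A$ at $s=\ell$. Thus $\mu\ge c'$. ∎
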